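\documentclass{article}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}

\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hth}{\widehat{\theta}}

\begin{document}

\title{A short proof of the asymptotic properties of approximate quasi-maximum likelihood estimators for diffusion processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, a short and self-contained proof is given for the main theorem of Jimenez (2012) on the order-$\beta$ quasi-maximum likelihood estimators of a discretely observed diffusion. The theorem says that these estimators are asymptotically normal, with a bias that vanishes with the stepsize of the numerical scheme. Its original proof combines the general theory of prediction error estimators with expansions of determinants and inverse matrices. Here both are replaced by one elementary lemma on sums and two applications of the Arzel\`{a}--Ascoli theorem. No stationarity is required, and the limits in the stepsize are obtained uniformly in the number of observations. The regularity conditions left implicit in the original statement are written out, and test equations show why that statement has to be read as it is here.
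\end{abstract}

\section{Introduction}

The transition densities of a Stochastic Differential Equation (SDE) are seldom available, so its parameters are often estimated from a Gaussian likelihood built on the first two conditional moments. With exact moments, this quasi-maximum likelihood (QML) method is consistent and asymptotically normal (Bollerslev \& Wooldridge 1992). With the moments of a single step of a numerical integrator, a bias remains whenever the sampling period is fixed (Florens-Zmirou 1989).

The present paper concerns the order-$\beta$ QML estimators of Jimenez (2012), whose moments come from several steps, of size at most $h$, between consecutive observations. Theorem 5 of that work states that they are asymptotically normal for fixed $h$, and that their bias and a correction to their covariance vanish with $h$. Its proof takes the strong convergence and the normality from Theorem 1 of Ljung \& Caines (1979), which carries all the probabilistic work. It then expands the difference between the approximate and the exact contrast, and the inverse of the Hessian, by matrix identities. The convergence of the Hessians is inferred there from that of the moments, a step that needs a further argument. Approximate likelihoods in other settings were studied by Ogden (2017) and Griebel et al. (2019), who let the accuracy grow with the sample size and take the convergence of the derivatives as a hypothesis.

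In this paper, the theorem is proved directly from two observations. The first is that restarting a stable process at the beginning of a block of data changes the sum over that block by a bounded amount, however long the block is. This one estimate yields a moment bound, the strong law and the central limit theorem. The blocks need no gaps between them, and no limit theorem for dependent variables is invoked. The second is that the sampling error and the discretization error of the contrast both have bounded third derivatives. It is then enough to show that their values tend to zero, since the Hessians follow by compactness.

The devices combined here are classical. The martingale decomposition is that of Gordin (1969). Blocking goes back to Bernstein (1927); see Mies (2022) for a version with coupled blocks separated by gaps. The comparison of minima and the expansion of the score follow Wald (1949) and Cram\'{e}r (1946). The form of the stability condition, and the centering at the minimum of the expected contrast, come from Ljung (1978) and Ljung \& Caines (1979).

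Section 2 fixes the notation and lists the textbook results to be used. Section 3 contains the theorems and their proofs. Section 4, on which the proofs do not depend, examines the hypotheses by means of test equations.

\section{Notation and preliminary}

On a filtered probability space $(\Omega,\F,\{\F_t\},P)$, consider the $d$-dimensional equation
\begin{equation}
dx(t)=f(t,x(t);\theta)\,dt+\sum_{i=1}^{m}g_i(t,x(t);\theta)\,dw^i(t), \label{sde}
\end{equation}
with a unique strong solution for each $\theta$ in a compact set $\D\subset\R^p$. Let $z_0,z_1,\ldots$ be the values, at times $t_0<t_1<\cdots$, of the solution with $\theta=\theta_0\in\D$, and put $u_k=(z_{k-1},z_k)$.

For $0<h\le h_0$, let $y$ be a weak approximation of order $\beta$ to (\ref{sde}), on a grid of maximum stepsize $h$ that contains the observation times. Write $\mu_{h,k}(\theta,a)$ and $\Sigma_{h,k}(\theta,a)$ for the mean and variance of $y(t_k)$ when $y(t_{k-1})=a$. The index $h=0$ refers to the exact solution. These moments are supposed continuous in $\theta$, with $\Sigma_{h,k}$ positive definite. The accuracy of $y$ enters only through the following property: for each $k$ and $R$ there is a constant $L$ such that
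\begin{equation}
|\mu_{h,k}|+|\Sigma_{h,k}|\le L,\qquad
|\mu_{h,k}-\mu_{0,k}|+|\Sigma_{h,k}-\Sigma_{0,k}|\le Lh^{\beta} \label{weak}
\end{equation}
for all $\theta\in\D$, $|a|\le R$ and $h\in[0,h_0]$. This follows from the moment bound and the weak error bound in Jimenez (2012), with the test functions $x^i$ and $x^ix^j$.

For $u=(a,b)\in\R^{2d}$, set
\[
\ell_{h,k}(\theta,u)=\psi\big(\mu_{h,k}(\theta,a),\Sigma_{h,k}(\theta,a),b\big),
\]
where $\psi(\mu,\Sigma,b)=\ln\det\Sigma+(b-\mu)^{\intercal}\Sigma^{-1}(b-\mu)$ is continuous on the open set where $\Sigma$ is positive definite.

\begin{definition}
(Jimenez 2012) An order-$\beta$ QML estimator $\hth_M(h)$ is a measurable minimizer over $\D$ of
\[
U_{M,h}(\theta)=\frac1M\sum_{k=1}^{M-1}\ell_{h,k}(\theta,u_k).
\]
The exact QML estimator $\hth_M$ minimizes $U_M=U_{M,0}$.
\end{definition}

The original contrast has here been stripped of an additive constant and divided by $M$. This changes neither the estimators nor the covariance matrix in Theorem \ref{main}.

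Primes denote derivatives in $\theta$, $\|\cdot\|_q$ is the norm of $L^q(P)$, and $\Rightarrow$ is convergence in law. The constant $C$ may change from line to line, but never depends on $\theta$, $h$, $M$ or the time indices. Four standard facts are used.

\medskip
\noindent\textit{Comparison of minima.} If $\vartheta$ minimizes $F$ on $\D$, then for every function $G$ and every $\theta\in\D$,
\begin{equation}
G(\vartheta)-G(\theta)\le (G-F)(\vartheta)+(F-G)(\theta)\le 2\sup_{\D}|F-G|. \label{min}
\end{equation}

\noindent\textit{Burkholder's inequality} (Hall \& Heyde 1980, Theorem 2.10, combined with Minkowski's inequality). For $q\ge2$, martingale differences $Y_i$ satisfy $\|\sum Y_i\|_q^2\le C_q\sum\|Y_i\|_q^2$.

\medskip
\noindent\textit{Lyapunov's theorem.} For each $n$, let $Y_{n,i}$ be finitely many independent centered random vectors. If $\mathrm{Var}(\sum_iY_{n,i})\to I$ and $\sum_iE|Y_{n,i}|^q\to0$ for some $q>2$, then $\sum_iY_{n,i}\Rightarrow\mathcal N(0,I)$.

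\medskip
\noindent\textit{Arzel\`{a}--Ascoli.} Let $F_n$ and their derivatives up to order three be uniformly bounded on an open set. If $F_n\to0$ on a dense subset, then $F_n\to0$ and $F_n''\to0$ uniformly on compact subsets. Indeed, each subsequence has a further one that converges locally in $C^2$, and its limit must be zero.

\section{Order-$\beta$ quasi-maximum likelihood estimator}

\subsection{Convergence}

The finite sample results of Jimenez (2012, Theorems 2 and 3) are not needed later, but they show how (\ref{min}) replaces the expansion of the contrast.

\begin{theorem}
Fix $M$, and suppose that w.p.1 the minimizer $\hth_M$ is unique. Then, as $h\to0$, $\hth_M(h)\to\hth_M$ w.p.1 and
\[
|E\hth_M(h)-E\hth_M|\le E|\hth_M(h)-\hth_M|\to0.
\]
\end{theorem}

\begin{proof}
Fix the data. As $\theta$ runs over $\D$, the arguments of $\psi$ in $U_M$ fill a compact subset of its domain. Since $\psi$ is uniformly continuous near that set, (\ref{weak}) gives $\sup_\D|U_{M,h}-U_M|\to0$. By (\ref{min}), every limit point of $\hth_M(h)$ minimizes $U_M$, and so equals $\hth_M$. Bounded convergence gives the rest.
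\end{proof}

\subsection{Asymptotic properties}

Define
\[
W_{M,h}(\theta)=EU_{M,h}(\theta),\qquad
H_{M,h}(\theta)=M\,E\big(U'_{M,h}(\theta)U'_{M,h}(\theta)^{\intercal}\big),
\]
and $W_M=W_{M,0}$. Let $\alpha_M(h)$ be a minimizer of $W_{M,h}$ over $\D$.

Jimenez (2012) leaves the regularity conditions to Ljung \& Caines (1979) and Bollerslev \& Wooldridge (1992). A complete proof has to state them. Those below are modelled on these works, though not transcribed from them, and allow the variance to depend on the state. Fix $r\ge1$ and $\gamma>2r$, and consider the bounds
\begin{equation}
|\varphi(u)|\le C(1+|u|)^r,\qquad
|\varphi(u)-\varphi(v)|\le C(1+|u|+|v|)^{r-1}|u-v|. \label{growth}
\end{equation}

\begin{itemize}
\item[(A1)] \textit{Stability.} $\|z_k\|_\gamma\le C$ for all $k$. For all $j<n$ there is an $\F_{t_n}$-measurable vector $(\tilde z_j,\ldots,\tilde z_n)$, independent of $\F_{t_j}$, with $\sum_{k=j}^n\|z_k-\tilde z_k\|_\gamma\le C$.

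\item[(A2)] \textit{Regularity.} The functions $\ell_{h,k}$, $h\in[0,h_0]$, are $C^3$ in $\theta$ on an open set $\mathcal O\supset\D$. As functions of $u$, $\ell_{h,k}$ and $\ell'_{h,k}$ satisfy both bounds (\ref{growth}), while $\ell''_{h,k}$ and $\ell'''_{h,k}$ satisfy the first. The constant $L$ in (\ref{weak}) does not depend on $k$.

\item[(A3)] \textit{Identifiability.} There is $M_0$ such that, for each $\rho>0$, the difference $W_M(\theta)-W_M(\theta_0)$ is bounded away from zero over $M>M_0$ and $\theta\in\D$ with $|\theta-\theta_0|\ge\rho$.
\end{itemize}

Condition (A1) includes exponential stability, where $\|z_k-\tilde z_k\|_\gamma\le C\lambda^{k-j}$ with $\lambda<1$. Typically, $\tilde z$ is the solution restarted from a fixed point at time $t_j$. The bounds on $\ell_{h,k}$ in (A2) hold for some $r$ when $\mu_{h,k}$, $\Sigma_{h,k}$, $\Sigma_{h,k}^{-1}$ and their derivatives have uniform polynomial growth in $a$. Lipschitz predictors with a quadratic loss correspond to $r=2$ and $\gamma>4$.

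The difference in (A3) is never negative. To see this, let $(\mu,\Sigma)$ and $(\mu^0,\Sigma^0)$ be the exact moments at $(\theta,z_{k-1})$ and $(\theta_0,z_{k-1})$. Then
\[
E\big(\ell_{0,k}(\theta,u_k)-\ell_{0,k}(\theta_0,u_k)\,\big|\,z_{k-1}\big)
=(\mu-\mu^0)^{\intercal}\Sigma^{-1}(\mu-\mu^0)+\sum_{i=1}^d(\lambda_i-1-\ln\lambda_i),
\]
where $\lambda_i>0$ are the eigenvalues of $\Sigma^{-1}\Sigma^0$. The right side is nonnegative, and vanishes only if the moments agree. Thus $\theta_0$ minimizes $W_M$, and (A3) says that the first two moments distinguish it from the other parameters. In the same way, $\alpha_M(h)$ is called \emph{identifiable} if, for each $\rho>0$, $W_{M,h}(\theta)-W_{M,h}(\alpha_M(h))$ is bounded away from zero over large $M$ and $|\theta-\alpha_M(h)|\ge\rho$.

\begin{lemma}
\label{sums}
Assume (A1), and put $q=\gamma/r>2$. Let $\varphi_1,\ldots,\varphi_n$ be vector functions, possibly depending on $n$, that satisfy (\ref{growth}). Put $\xi_k=\varphi_k(u_k)-E\varphi_k(u_k)$ and $S_n=\xi_1+\cdots+\xi_n$. Then $\|S_n\|_q\le C\sqrt n$, and $S_n/n\to0$ w.p.1. If $V_n=\mathrm{Var}(S_n)\ge\epsilon nI$ for some $\epsilon>0$ and all large $n$, then $V_n^{-1/2}S_n\Rightarrow\mathcal N(0,I)$.
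\end{lemma}

\begin{proof}
For $0\le j<l\le n$, let $S_{j,l}=\xi_{j+1}+\cdots+\xi_l$. Let $\tilde S_{j,l}$ be the same centered sum formed with the vector $(\tilde z_j,\ldots,\tilde z_l)$ of (A1). By (\ref{growth}) and H\"{o}lder's inequality, $\|\xi_k\|_q\le C$ and $\|\varphi_k(u_k)-\varphi_k(\tilde u_k)\|_q\le C\|u_k-\tilde u_k\|_\gamma$. Summing over $k$,
\begin{equation}
\|S_{j,l}-\tilde S_{j,l}\|_q\le C. \label{restart}
\end{equation}

Put $G_i=E(S_{i,l}|\F_{t_i})$ for $i<l$, and $G_l=0$. Since $E(\tilde S_{i,l}|\F_{t_i})=0$, (\ref{restart}) gives $\|G_i\|_q\le C$. In the identity
\[
S_{j,l}=G_j+\sum_{i=j+1}^{l}(\xi_i+G_i-G_{i-1}),
\]
the summands are martingale differences, because $E(\xi_i+G_i|\F_{t_{i-1}})=G_{i-1}$. Burkholder's inequality then yields
\begin{equation}
\|S_{j,l}\|_q\le C\sqrt{l-j}. \label{moment}
\end{equation}
In particular $\sum_nE|S_n/n|^q\le C\sum_nn^{-q/2}<\infty$, so $S_n/n\to0$ w.p.1.

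Now take $K=\lceil n^{1/3}\rceil$ and $0=j_0<\cdots<j_K=n$ with $j_i-j_{i-1}\le2n/K$. The vectors $Y_i=V_n^{-1/2}\tilde S_{j_{i-1},j_i}$ are independent, since $Y_i$ is independent of $\F_{t_{j_{i-1}}}$ and the earlier ones are measurable with respect to it. By (\ref{restart}) and (\ref{moment}),
\[
\Big\|V_n^{-1/2}S_n-\sum_{i=1}^KY_i\Big\|_2\le\frac{CK}{\sqrt n}\to0,\qquad
\sum_{i=1}^KE|Y_i|^q\le CK^{1-q/2}\to0.
\]
The first limit also gives $\mathrm{Var}(\sum Y_i)\to I$, and Lyapunov's theorem finishes the proof.
\end{proof}

\begin{lemma}
\label{unif}
Assume (A1) and (A2).

(a) For fixed $h$, w.p.1, $U_{M,h}-W_{M,h}$ and $U''_{M,h}-W''_{M,h}$ tend to zero uniformly on $\D$ as $M\to\infty$.

(b) As $h\to0$, $W_{M,h}-W_M\to0$ uniformly on $\D$, and $W''_{M,h}-W''_M\to0$ uniformly on compact subsets of the interior of $\D$. Both limits are uniform in $M$.
\end{lemma}

\begin{proof}
By dominated convergence, $W_{M,h}$ may be differentiated three times under the expectation, and it is bounded on $\mathcal O$ by $C$ together with these derivatives. For $U_{M,h}$ the corresponding bound is $CM^{-1}\sum_{k<M}(1+|u_k|)^r$, which is bounded in $M$ w.p.1 by Lemma \ref{sums}. That lemma also shows that, w.p.1, $U_{M,h}-W_{M,h}\to0$ at all rational points of $\mathcal O$. Arzel\`{a}--Ascoli gives (a).

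For (b), note that for a unit vector $e$,
\[
2e^{\intercal}\Sigma_{h,k}^{-1}e=\ell_{h,k}(\theta,(a,e))+\ell_{h,k}(\theta,(a,-e))-2\ell_{h,k}(\theta,(a,0))\le C(1+|a|)^r.
\]
By this and (\ref{weak}), for $|u|\le R$ all the arguments of $\psi$ lie in one compact subset of its domain. Uniform continuity and (\ref{weak}) then show that
\[
\omega_R(h)=\sup\{|\ell_{h,k}-\ell_{0,k}|:\ k\ge1,\ \theta\in\D,\ |u|\le R\}\to0\quad\text{as }h\to0.
\]
For $|u|>R$, (A2) gives $|\ell_{h,k}-\ell_{0,k}|\le CR^{-r}(1+|u|)^{2r}$. Hence $|W_{M,h}-W_M|\le\omega_R(h)+CR^{-r}$ on $\D$. Letting $h\to0$ and then $R\to\infty$ proves the first limit. The second follows from Arzel\`{a}--Ascoli in the interior of $\D$, applied along arbitrary sequences $(M_n,h_n)$ with $h_n\to0$.
\end{proof}

\begin{theorem}
\label{main}
Assume (A1)--(A3), and put $\Delta\theta_M(h)=\alpha_M(h)-\theta_0$.

(i) As $h\to0$, $\Delta\theta_M(h)\to0$ uniformly in $M>M_0$. For each $\rho>0$ and every small enough $h$, w.p.1, $|\hth_M(h)-\theta_0|<\rho$ for all large $M$. For every $h$ such that $\alpha_M(h)$ is identifiable,
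\begin{equation}
\hth_M(h)-\theta_0-\Delta\theta_M(h)\to0\quad\text{w.p.1 as }M\to\infty. \label{cons}
\end{equation}

(ii) Suppose that $\theta_0$ is interior to $\D$ and that, for some $\epsilon>0$,
\begin{equation}
W''_M(\theta)>\epsilon I\quad\text{and}\quad H_{M,h}(\theta)>\epsilon I \label{nondeg}
\end{equation}
for all $M>M_0$ and $\theta\in\D$. Then, for every small enough $h$, (\ref{cons}) holds with no assumption on $\alpha_M(h)$, and
\begin{equation}
\sqrt M\,P_{M,h}^{-1/2}\big(\hth_M(h)-\theta_0-\Delta\theta_M(h)\big)\Rightarrow\mathcal N(0,I)\quad\text{as }M\to\infty. \label{clt}
\end{equation}
Here, with $W_M''$ and $H_{M,h}$ evaluated at $\theta_0+\Delta\theta_M(h)$,
\[
P_{M,h}=(W''_M)^{-1}H_{M,h}(W''_M)^{-1}+\Delta P_{M,h},
\]
and $\Delta P_{M,h}\to0$ as $h\to0$, uniformly in $M>M_0$.
\end{theorem}

\begin{proof}
Abbreviate $\hth=\hth_M(h)$, $\alpha=\alpha_M(h)$ and $U=U_{M,h}$. By Lemma \ref{unif}, $\eta_h=\sup_M\sup_\D|W_{M,h}-W_M|$ tends to zero with $h$, and $\delta_M=\sup_\D|U-W_{M,h}|\to0$ w.p.1 for fixed $h$. Inequality (\ref{min}) gives
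\begin{align}
W_M(\alpha)-W_M(\theta_0)&\le2\eta_h, \nonumber\\
W_M(\hth)-W_M(\theta_0)&\le2\eta_h+2\delta_M, \nonumber\\
W_{M,h}(\hth)-W_{M,h}(\alpha)&\le2\delta_M. \label{third}
\end{align}
By (A3) for the first two lines, and the identifiability of $\alpha$ for the third, these are the three claims of (i).

For (ii), take a closed ball $B$ of center $\theta_0$ and radius $2\rho$ in the interior of $\D$. Fix $h$ small. By Lemma \ref{unif}(b), $W''_{M,h}\ge\frac\epsilon2I$ on $B$ for all $M>M_0$. By (i), $\alpha$ lies within $\rho$ of $\theta_0$, and w.p.1 so does $\hth$ for large $M$. Then $W'_{M,h}(\alpha)=0$, and Taylor's formula turns (\ref{third}) into $\frac\epsilon4|\hth-\alpha|^2\le2\delta_M$. Thus, with $J=W''_{M,h}(\alpha)$,
\begin{equation}
\hth-\alpha\to0\ \text{ w.p.1},\qquad \mathrm{dist}(\alpha,\partial\D)\ge\rho,\qquad J\ge\tfrac\epsilon2I. \label{star}
\end{equation}

Since $EU'(\alpha)=W'_{M,h}(\alpha)=0$, the vector $MU'(\alpha)$ is a centered sum as in Lemma \ref{sums}, with $n=M-1$ and $\varphi_k=\ell'_{h,k}(\alpha,\cdot)$. Its variance is $MH$, where $H=H_{M,h}(\alpha)>\epsilon I$. Hence $|H|\le C$ and
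\[
\zeta_M=\sqrt M\,H^{-1/2}U'(\alpha)\Rightarrow\mathcal N(0,I).
\]
By (\ref{star}), w.p.1 the segment from $\alpha$ to $\hth$ is interior to $\D$ for large $M$, and then
\[
0=U'(\hth)=U'(\alpha)+A(\hth-\alpha),\qquad A=\int_0^1U''\big(\alpha+s(\hth-\alpha)\big)\,ds.
\]
Moreover $|A-J|\le\sup_\D|U''-W''_{M,h}|+C|\hth-\alpha|\to0$ w.p.1, by Lemma \ref{unif}(a) and the bound on $W'''_{M,h}$. Therefore
\[
\sqrt M(\hth-\alpha)=-J^{-1}H^{1/2}\zeta_M+o_P(1).
\]
Set $P_{M,h}=J^{-1}HJ^{-1}$. Its inverse is bounded, and the nonrandom matrix $Q_M=-P_{M,h}^{-1/2}J^{-1}H^{1/2}$ is orthogonal. Each subsequence has a further one along which $Q_M$ converges, so $Q_M\zeta_M\Rightarrow\mathcal N(0,I)$. This proves (\ref{clt}).

Finally, with $J_0=W''_M(\alpha)$, the bounds $J,J_0\ge\frac\epsilon2I$ and $|H|\le C$ give
\[
|\Delta P_{M,h}|=|J^{-1}HJ^{-1}-J_0^{-1}HJ_0^{-1}|\le C\sup_B|W''_{M,h}-W''_M|,
\]
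which tends to zero with $h$, uniformly in $M$, by Lemma \ref{unif}(b).
\end{proof}

\medskip
Theorem \ref{main} is Theorem 5 of Jimenez (2012), with the same $\Delta\theta_M(h)$, $P_{M,h}$ and $\Delta P_{M,h}$. The printed statement puts $\Delta\theta_M(h)$ as the mean of the limit law. This has to be read as the centering in (\ref{clt}), which is what the original proof derives. That proof also treats $\alpha_M(h)$ as uniquely determined, as is done in the last claim of (i). The uniformity in $M$ is an addition.

It is worth noting that the proof of (\ref{clt}) uses the smallness of $h$, and the uniformity of $L$ in $k$, only to reach (\ref{star}). So (\ref{cons}) and (\ref{clt}) hold for \emph{any} $h$, and for $L$ depending on $k$, when the usual hypotheses are imposed directly on the approximate model: $\alpha_M(h)$ is identifiable and stays away from $\partial\D$, and $W''_{M,h}$ and $H_{M,h}$ are uniformly positive definite there. When $L$ depends on $k$, the proof of Lemma \ref{unif}(b), restricted to $k<M$, still gives $\Delta\theta_M(h)\to0$ and, under the hypotheses of (ii), $\Delta P_{M,h}\to0$ for each fixed $M>M_0$.

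\section{Test equations}

The examples below show that the conclusions fail without the centering, the restriction on $h$, the uniformity in (A2), the identifiability in (i), or the factor $1/M$ in the contrast. All of them use the equation
\[
dx=(c(t,\theta)-x)\,dt+dw,\qquad x(0)=0,
\]
with $t_k=k$, $\D=[-1,1]$, $\theta_0=0$, $c(t,0)=0$ and $h_0=1$. The approximation $y$ solves this equation with $c$ replaced on $(k-1,k]$ by a constant $c_{h,k}(\theta)$. Restarting the solution from zero gives (A1) for every $\gamma$. The variables $X_k=(z_k-e^{-1}z_{k-1})/(1-e^{-1})$ are independent with a common law $\mathcal N(0,\sigma^2I)$. Up to an additive constant,
\[
\ell_{h,k}(\theta,u_k)=\sigma^{-2}|X_k-c_{h,k}(\theta)|^2.
\]
Let $\bar X$ denote the mean of $X_1,\ldots,X_{M-1}$.

\medskip
\textbf{Example 1.} Centering and size of $h$. Take $c=\theta$ and $c_{h,k}=\theta+2h$. Then (A1)--(A3) and (\ref{nondeg}) hold. For $0<h<1/2$, $\hth_M(h)=\bar X-2h$ for large $M$, and $P_{M,h}\to\sigma^2$. Thus the uncentered quantity $\sqrt MP_{M,h}^{-1/2}(\hth_M(h)-\theta_0)$ tends to $-\infty$. For $h>1/2$, $\hth_M(h)=-1$ for large $M$, and (\ref{clt}) fails.

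\medskip
\textbf{Example 2.} Uniformity in $k$. Take $c=\theta$ and $c_{h,k}=\theta+2\min(1,kh)$. All the hypotheses hold, except that $L$ grows with $k$. For every $h>0$, $\hth_M(h)=-1$ for large $M$, and (\ref{clt}) fails.

\medskip
\textbf{Example 3.} Uniformity in $h$. Take $c=\theta$ and $c_{h,k}=\theta+\frac h2\sin(\theta/h)$. All the hypotheses hold, except that the bounds on $\ell''_{h,k}$ and $\ell'''_{h,k}$ depend on $h$. Here $\alpha_M(h)=0$ and $W''_{M,h}(0)=\frac94W''_M(0)$, and $\Delta P_{M,h}=-\frac{65}{36}\sigma^2M/(M-1)$ for every $h>0$. So weak convergence of the scheme does not by itself make the Hessians converge.

\medskip
\textbf{Example 4.} Identifiability of $\alpha_M(h)$. Take $d=2$, $c=(\theta^3,\theta^2)$ and $c_{h,k}=(\theta^3-h\theta,\theta^2-h)$, with $0<h<1$. Conditions (A1)--(A3) hold, and $W_{M,h}$ has the two minimizers $\pm\sqrt h$. The estimator is the parameter of the point of the curve $c_{h,k}$ nearest to $\bar X$. It is unique w.p.1, its law is symmetric, and $|\hth_M(h)|\to\sqrt h$. Hence no nonrandom sequence $\Delta\theta_M(h)$ satisfies (\ref{cons}).

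\medskip
\textbf{Example 5.} Normalization. Take $c=\theta^3+\chi(t)\theta$, with $\chi$ smooth and supported in $(0,1)$. Scale $\chi$ so that the choice $c_{h,1}=\theta^3+\theta$ and $c_{h,k}=\theta^3$ for $k>1$ reproduces the exact moments. Conditions (A1)--(A3) hold. If the contrast were not divided by $M$, its first term alone would ensure (\ref{nondeg}). However, $P_{M,h}=M\sigma^2$, so the left side of (\ref{clt}) equals $\hth_M(h)/\sigma$, which tends to zero by (\ref{cons}).

\section{Conclusions}

The asymptotic properties of the order-$\beta$ QML estimator were derived from Burkholder's inequality, Lyapunov's theorem and the Arzel\`{a}--Ascoli theorem. The argument shows that: 1) the bounded cost (\ref{restart}) of restarting the process accounts for all the probabilistic content of the theorem; 2) no expansion of the approximate contrast is needed; and 3) the bias and the covariance correction vanish with the stepsize, uniformly in the number of observations. It applies to any scheme that satisfies (\ref{weak}) and (A2), and the observation times need not be equally spaced. Conditions (A1)--(A3) remain to be checked for each particular equation and scheme.

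\bigskip
\noindent\textbf{References}
\medskip

\textbf{Bernstein S.} (1927) Sur l'extension du th\'{e}or\`{e}me limite du calcul des probabilit\'{e}s aux sommes de quantit\'{e}s d\'{e}pendantes, Math. Ann., 97, 1-59.

\textbf{Bollerslev T. and Wooldridge J.M.} (1992) Quasi-maximum likelihood estimation and inference in dynamic models with time-varying covariances, Econom. Rev., 11, 143-172.

\textbf{Cram\'{e}r H.} (1946) Mathematical Methods of Statistics, Princeton University Press.

\textbf{Florens-Zmirou D.} (1989) Approximate discrete-time schemes for statistics of diffusion processes, Statistics, 20, 547-557.

\textbf{Gordin M.I.} (1969) The central limit theorem for stationary processes, Soviet Math. Dokl., 10, 1174-1176.

\textbf{Griebel M., Heiss F., Oettershagen J. and Weiser C.} (2019) Maximum approximated likelihood estimation, arXiv:1908.04110.

\textbf{Hall P. and Heyde C.C.} (1980) Martingale Limit Theory and Its Application, Academic Press.

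\textbf{Jimenez J.C.} (2012) Approximate discrete-time schemes for the estimation of diffusion processes from complete observations, arXiv:1212.1788.

\textbf{Ljung L.} (1978) Convergence analysis of parametric identification methods, IEEE Trans. Automat. Control, 23, 770-783.

\textbf{Ljung L. and Caines P.E.} (1979) Asymptotic normality of prediction error estimators for approximate system models, Stochastics, 3, 29-46.

\textbf{Mies F.} (2022) Functional estimation and change detection for nonstationary time series, arXiv:2212.00447.

\textbf{Ogden H.} (2017) On asymptotic validity of naive inference with an approximate likelihood, Biometrika, 104, 153-164. arXiv:1601.07911.

\textbf{Wald A.} (1949) Note on the consistency of the maximum likelihood estimate, Ann. Math. Statist., 20, 595-601.

\end{document}
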